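# Which Group First? Spending a Fixed Budget of Any Size to Combat Endemic Infections in Independent Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the problem of a health authority that divides a constant flow of money among finitely many groups to minimize the discounted social cost of SIS infections. Time is continuous, the horizon is infinite, and unit treatment costs are constant. The groups do not infect one another, and each starts at its endemic level. They may differ in every parameter, and the budget may have any size. For each group, compute the benefit-cost ratio of an uninterrupted campaign that receives the whole budget. We prove that the optimal policies are exactly those that run these campaigns one at a time, in decreasing order of the ratio. A campaign ends only when its infection is eliminated; if the budget is too small for that, it continues forever. The proof rests on a new lower bound for the cost of pausing a campaign while the infection regrows. With linear social costs, the same ranking is asymptotically optimal in the discrete-time model as the period shrinks. The endemic start cannot simply be dropped: from arbitrary starting levels, the problem is NP-hard.

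## 1 Introduction

A health authority rarely has the money to attack every endemic infection in its care at once. It may, however, have enough to eliminate some of them if it concentrates its spending. Elimination frees the budget for other uses, so the order in which groups are treated matters. The authority must also decide whether to finish what it starts. Progress slows partway through a campaign, and the money may then appear more productive elsewhere.

Anderson, Laxminarayan, and Salant (2010), henceforth ALS, show that an authority facing independent SIS infections should spend each period's budget on a single group. Their theorem requires a budget so tight that it can never cover all the sick in any group, which rules out elimination. Apart from the last decision period, they identify the group to treat only when the groups have identical parameters. They report that this symmetric result survives larger budgets, and their appendix explains why their concavity argument does not. Their analysis thus leaves open what to do when groups differ and budgets are large enough to end an infection.

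We answer this question for independent groups that start at their endemic levels, in continuous time with an infinite horizon. Define a *campaign* as the policy of spending the entire budget on one group until its infection is gone, or forever if that never happens. A group's *index* is the discounted benefit of its campaign divided by the campaign's discounted duration. Our main result, theorem 3, is that the optimal policies are exactly those that run campaigns back to back in decreasing order of the index. This holds for any number of groups, any budget, and any positive discount rate. Each index requires solving one scalar differential equation, and no further optimization is needed.

The result does not follow from increasing returns alone. The first cures of a campaign are offset by almost no net regrowth, while later cures are offset by a great deal. If neglected groups stood still, it could pay to take these easy early gains in several groups before finishing any. But neglected groups regrow. We show that regrowth makes a pause at any later stage more costly, relative to the work remaining, than a delay at the outset. It follows that any group worth placing ahead of an unfinished campaign was worth placing ahead of the entire campaign.

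Goldman and Lightwood (2002) analyze the nonconvex treatment problem for one population, and Barrett and Hoel (2007) derive conditions for optimal eradication of one disease by vaccination. Rowthorn, Laxminarayan, and Gilligan (2009) study two identical connected regions and support their proposed policy numerically. Closest to our question are two simulation studies of vaccination budgets. Duintjer Tebbens and Thompson (2009) find that shifting priorities between eradicable diseases lowers cost-effectiveness. Fitzpatrick and Bauch (2011) compare orders of eradication. We know of no earlier theorem that identifies the optimal schedule for heterogeneous infections that can be eliminated.

Ranking by a ratio is classical when neglected projects stand still (Smith 1956; Rothkopf 1966; Gittins 1979). The last step of our main proof is borrowed from that literature, in particular Weber (1992) and Bertsimas and Niño-Mora (1996). Projects that change while neglected are the restless bandits of Whittle (1988), whose optimal control is intractable in general (Papadimitriou and Tsitsiklis 1999). Fryer and Harms (2018) obtain an index rule for one restless project competing with a safe alternative. Gehlot, Sundaram, and Ukkusuri (2019) show that repairs should not be interrupted when components deteriorate at constant rates at least as fast as they are repaired. In our problem every group is restless, and regrowth is nonlinear and may be arbitrarily slow.

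The technical contribution is a sharp bound on the benefit that any pattern of spending can produce in one group. Whittle's relaxation does not settle the problem, because it allows several elimination campaigns to run simultaneously. Our bound credits each group only with the first dollars it receives, up to the total cost of its campaign. Such bounds can be added across groups without loss.

Section 2 proves the main result. Section 3 describes the ranking and allows for the risk that funding is withdrawn. Section 4 returns to discrete time. Section 5 permits borrowing and saving, and section 6 concludes. The appendix proves NP-hardness for arbitrary starting levels.

## 2 The Health Authority's problem

### 2.1 Assumptions

There are $R$ groups. The number infected in group $i$ follows

$$\dot I_i=g_i(I_i)-\alpha_iF_i,$$

where $F_i$ is the flow of treatments and $\alpha_i>0$ is the fraction that cure. Each treatment costs $p_i>0$. The authority receives a flow of money $M>0$ and can neither borrow nor save. Infection imposes a flow of social cost $c_i(I_i)$, discounted at rate $r>0$.

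**Assumption 1.** *Each $g_i$ is continuously differentiable and strictly concave on an interval $[0,h_i]$, with $g_i(0)=g_i(h_i)=0$. Each $c_i$ is concave and strictly increasing on $[0,h_i]$, with $c_i(0)=0$.*

The leading example is the SIS model with linear costs:

$$g_i(I)=\theta_iI\Big(1-\frac I{N_i}\Big)-\mu_iI,\qquad c_i(I)=s_iI, \tag{1}$$

where $\theta_i>\mu_i$ and $h_i=N_i(1-\mu_i/\theta_i)$. Assumption 1 also allows $c_i$ to jump at zero, so it covers fixed costs that end only upon elimination.

**Assumption 2.** *$I_i(0)=h_i$ for every group.*

This is the level at which an untreated infection settles. Assumption 2 therefore describes a new program directed at established diseases.

Let $u_i=p_iF_i/M$ be group $i$'s share of the budget, and let $a_i=\alpha_iM/p_i$. Then

$$\dot I_i=g_i(I_i)-a_iu_i,\qquad u_i\ge0,\qquad \sum_iu_i\le1. \tag{2}$$

A *policy* is a measurable path of shares for which (2) has a solution with each $I_i$ in $[0,h_i]$. Infection can reach zero in finite time, as in the constant-removal model of Wang and Ruan (2004). It then stays at zero, and $u_i=0$ thereafter. We identify policies that agree almost everywhere. Section 4.1 derives this model as the short-period limit of the ALS model.

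### 2.2 Cost-minimization problem

The authority minimizes

$$J=\sum_{i=1}^RJ_i,\qquad J_i=\int_0^\infty e^{-rt}c_i(I_i(t))\,dt .$$

Equivalently, it maximizes the sum of the *benefits* $b_i=c_i(h_i)/r-J_i$.

A campaign in group $i$ produces the path

$$\dot y_i=g_i(y_i)-a_i,\qquad y_i(0)=h_i .$$

If $a_i>\max g_i$, this path reaches zero at a finite date $\tau_i$, and we set $y_i=0$ afterward. Otherwise it decreases forever toward the largest root $\ell_i$ of $g_i=a_i$, and we set $\tau_i=\infty$.

Write $D(L)=(1-e^{-rL})/r$ for the discounted length of an interval of length $L\in[0,\infty]$. The campaign's benefit and the group's index are

$$B_i=\int_0^\infty e^{-rt}\big[c_i(h_i)-c_i(y_i(t))\big]dt,\qquad W_i=\frac{B_i}{D(\tau_i)}>0. \tag{3}$$

The campaign costs $MD(\tau_i)$ in present value, so its benefit-cost ratio is $W_i/M$.

An *index policy* labels the groups so that $W_1\ge\dots\ge W_R$. It gives the whole budget to group $k$ during $[T_{k-1},T_k)$, where $T_0=0$ and $T_k=\tau_1+\dots+\tau_k$. Groups ranked below one with $\tau_k=\infty$ are never treated.

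### 2.3 One-group problem

We first study one group and drop its subscript. Call $v\in[0,\tau)$ the *stage* of the campaign, and define

$$f(v)=a-g(y(v)),\qquad K(v)=\int_0^\infty e^{-rw}c(y(v+w))\,dw,\qquad G(v)=c(y(v))-rK(v).$$

Here $f=-\dot y$ is the speed of the campaign. It satisfies $0<f\le a$ and $f(0)=a$. The function $K$ is the social cost remaining if the campaign is carried through, and $K'=-G$.

Withholding the budget for an instant $dt$ forgoes $a\,dt$ cures, which sets the campaign back by $a\,dt/f(v)$. The cost of a pause per unit of time is therefore

$$m(v)=\frac{aG(v)}{f(v)} .$$

At the outset, $m(0)=G(0)=rB=rWD(\tau)$. Our first theorem says that pausing is cheapest at the outset, relative to the discounted work remaining.

**Theorem 1.** *Under assumption 1, $m(v)>rWD(\tau-v)$ for every $v\in(0,\tau)$.*

*Proof.* Differentiation gives $(\log f)'=g'(y)$. This is strictly increasing, because $y$ falls and $g$ is strictly concave. Hence $\log f$ is strictly convex.

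Fix $v$ and define $\kappa\ge0$ by $f(v)=ae^{-\kappa v}$. A strictly convex function lies below its chord and above the chord's extension, so

$$f(w)\le ae^{-\kappa w}\quad(0\le w\le v),\qquad f(v+w)>f(v)e^{-\kappa w}\quad(0<w<\tau-v). \tag{4}$$

Let $A(L)=\int_0^Le^{-(r+\kappa)w}dw$. Let $\psi>0$ be the slope of a supporting line to $c$ at $y(v)$. Chords of $c$ to the left of $y(v)$ have slope at least $\psi$, and chords to the right have slope at most $\psi$.

Consider first the part of the campaign after stage $v$. The slope bound, integration by parts, and (4) give

$$\begin{aligned}
G(v)&=r\int_0^\infty e^{-rw}\big[c(y(v))-c(y(v+w))\big]dw\\
&\ge\psi\, r\int_0^\infty e^{-rw}\big[y(v)-y(v+w)\big]dw\\
&=\psi\int_0^{\tau-v}e^{-rw}f(v+w)\,dw\;>\;\psi f(v)A(\tau-v).
\end{aligned}$$

Therefore

$$m(v)>\psi aA(\tau-v). \tag{5}$$

Next split the fall in social cost into the parts before and after stage $v$:

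$$m(0)=r\int_0^\infty e^{-rw}\big[c(h)-c(y(\min\{w,v\}))\big]dw+e^{-rv}G(v).$$

By the other slope bound and (4), the first term is at most $\psi\int_0^ve^{-rw}f(w)\,dw\le\psi aA(v)$. The second term equals $e^{-(r+\kappa)v}m(v)$. Using (5),

$$m(0)<m(v)\,\frac{A(v)+e^{-(r+\kappa)v}A(\tau-v)}{A(\tau-v)}=m(v)\,\frac{A(\tau)}{A(\tau-v)} .$$

The ratio $A(L)/D(L)$ is the average of the nonincreasing function $e^{-\kappa w}$ over $[0,L]$ with weights $e^{-rw}$. It is therefore nonincreasing in $L$, which gives

$$\frac{A(\tau)}{A(\tau-v)}\le\frac{D(\tau)}{D(\tau-v)}.$$

When $\tau=\infty$, both ratios equal one. Since $m(0)=rWD(\tau)$, the result follows. $\square$

We now bound the benefit of an arbitrary spending path. Define

$$q(t)=\int_0^tu(w)\,dw,\qquad \sigma=\inf\{t:q(t)\ge\tau\},\qquad d=\int_0^\sigma e^{-rt}u(t)\,dt, \tag{6}$$

with $\sigma=\infty$ if the set is empty. Thus $Md$ is the present value of the first $M\tau$ dollars spent on the group. Spending after $\sigma$ may cure many people, but it is not counted in $d$.

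**Theorem 2.** *Under assumptions 1 and 2, every policy satisfies $b\le Wd$. Equality holds if and only if the group is never treated or receives exactly one uninterrupted campaign.*

*Proof.* Let $T\in(0,\infty]$ be the first date at which $I$ reaches the lower limit of $y$, which is $0$ or $\ell$. For $t<T$, define the stage $z(t)$ by $I(t)=y(z(t))$. This function is locally absolutely continuous, with $z(0)=0$ and

$$\dot z=\frac{au-g(I)}{f(z)}=1-(1-u)\frac a{f(z)}\le u. \tag{7}$$

Hence $z\le q$. If $T$ is finite, then $z(t)\to\tau$ as $t\uparrow T$, so $\tau\le q(T)\le T$. In that case $\tau$ is finite and the infection is eliminated at $T$. In every case $\sigma\le T$.

From (7), $K'=-G$, and $rK+G=c(y)$, we obtain

$$\frac d{dt}\big[e^{-rt}K(z)\big]=e^{-rt}\big[-c(I)+(1-u)m(z)\big].$$

The term $e^{-rt}K(z)$ tends to zero as $t\uparrow T$. For infinite $T$ this holds because $K$ is bounded, and for finite $T$ because $K(v)\to0$ as $v\uparrow\tau$. No social cost accrues after a finite $T$. Integration therefore gives

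$$J=K(0)+\int_0^Te^{-rt}(1-u)\,m(z)\,dt. \tag{8}$$

For $t<\sigma$, theorem 1 and $z\le q$ imply

$$m(z)\ge rWD(\tau-z)\ge rWD(\tau-q), \tag{9}$$

and the first inequality is strict when $z>0$.

To evaluate the resulting bound, use $D'=1-rD$ to write

$$\frac d{dt}\big[e^{-rt}D(\tau-q)\big]=-e^{-rt}\big[(1-u)\,rD(\tau-q)+u\big].$$

This identity also holds when $\tau=\infty$. The term $e^{-rt}D(\tau-q)$ vanishes as $t\uparrow\sigma$, so

$$\int_0^\sigma e^{-rt}(1-u)\,rD(\tau-q)\,dt=D(\tau)-d. \tag{10}$$

Since $m>0$, combining (8), (9), and (10) yields

$$J\ge K(0)+WD(\tau)-Wd=\frac{c(h)}r-Wd .$$

This is $b\le Wd$.

Suppose equality holds. Then $u=1$ almost everywhere on $\{t<T:z(t)>0\}$. Before $\sigma$ this follows from strictness in (9), and after $\sigma$ from $m>0$. By (7), once $z$ becomes positive it rises at unit speed until $T$. While $z=0$ we have $I=h$, and so $u=0$. The group thus receives either nothing or one campaign.

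Conversely, no treatment gives $b=d=0$. A campaign begun at $t_0$ gives $b=e^{-rt_0}B$ and $d=e^{-rt_0}D(\tau)$. $\square$

### 2.4 Problem with any number of groups

The one-group bounds now combine to give the main result.

**Theorem 3.** *Under assumptions 1 and 2, for any $R$, any $M>0$, and any $r>0$, a policy is optimal if and only if it is an index policy. The optimum is unique when the indices are distinct. With the groups labeled in index order, the minimized cost is*

$$J^*=\sum_{i=1}^R\frac{c_i(h_i)}r-\sum_{i=1}^Re^{-rT_{i-1}}B_i,$$

*where $e^{-r\infty}=0$.*

*Proof.* Take any policy and define $\sigma_i$ and $d_i$ by (6). Let $\tilde u_i$ equal $u_i$ before $\sigma_i$ and zero afterward. For each $k$, the function $\tilde u_1+\dots+\tilde u_k$ takes values in $[0,1]$ and has integral at most $T_k$. Because $e^{-rt}$ is strictly decreasing,

$$d_1+\dots+d_k\le D(T_k). \tag{11}$$

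Equality holds if and only if that function is the indicator of $[0,T_k)$.

Put $W_{R+1}=0$. By theorem 2, summation by parts, and (11),

$$\sum_ib_i\le\sum_iW_id_i=\sum_{k=1}^R(W_k-W_{k+1})\sum_{i\le k}d_i\le\sum_{k=1}^R(W_k-W_{k+1})D(T_k).$$

An index policy makes both inequalities equalities. It is therefore optimal, and its total benefit is $\sum_ie^{-rT_{i-1}}B_i$.

Any other optimal policy must also make both inequalities equalities. By theorem 2, it gives each group one campaign or nothing. Moreover, whenever $W_k>W_{k+1}$, the campaigns of groups $1,\dots,k$ fill $[0,T_k)$ exactly. The campaigns thus run back to back in nonincreasing order of the index, until all are complete or an endless one begins. This is an index policy for some ordering of tied groups. $\square$

## 3 Properties of the optimal ranking

With linear costs, integration by parts in (3) gives

$$\frac{W_i}M=\frac{s_i\alpha_i}{rp_i}\cdot\frac1{D(\tau_i)}\int_0^{\tau_i}e^{-rt}\Big(1-\frac{g_i(y_i(t))}{a_i}\Big)dt .$$

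The first factor is the benefit per dollar that treatment would yield if infection changed only through cures. The second is the discounted average share of the campaign's cures that are not offset by regrowth.

In the SIS model (1), elimination is possible exactly when $M$ exceeds

$$M_i^*=\frac{p_i(\theta_i-\mu_i)h_i}{4\alpha_i}.$$

Let $\rho_i=M/M_i^*$. Direct calculation gives

$$\tau_i=\frac{4}{(\theta_i-\mu_i)\sqrt{\rho_i-1}}\arctan\frac1{\sqrt{\rho_i-1}}\quad(\rho_i>1),\qquad \ell_i=\frac{h_i}2\Big(1+\sqrt{1-\rho_i}\Big)\quad(\rho_i\le1).$$

As $r\to0$, we have $rW_i\to s_ih_i/\tau_i$ in the first case and $W_i\to s_i(h_i-\ell_i)$ in the second. A sufficiently patient authority therefore eliminates every infection it can, in decreasing order of $s_ih_i/\tau_i$. It then settles on the remaining group with the largest $s_i(h_i-\ell_i)$.

The gain from this schedule can be large. With $R$ identical groups and $1<\rho\le R$, an equal division of the budget lowers total infection in the long run by

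$$\frac{Rh}2\Big(1-\sqrt{1-\rho/R}\Big)\le\frac{\rho h}2 .$$

The index policy removes all $Rh$ cases.

The ranking also runs against the practice of favoring the groups with the most cases.

**Theorem 4.** *Under assumptions 1 and 2, each group's benefit-cost ratio $W/M$ is strictly increasing in $M$. In model (1), among groups that differ only in population size, a smaller group always has a higher index.*

*Proof.* Let $M'<M$, and use primes for the campaign under $M'$. That campaign is a feasible policy under $M$, with $u=M'/M$ until $\tau'$. It is not a campaign under $M$. Theorem 2 therefore gives

$$B'<Wd\le W\frac{M'}MD(\tau'),$$

so $W'/M'<W/M$.

In model (1), multiplying $N$ and $M$ by a common factor multiplies $y$ and $B$ by that factor and leaves $\tau$ unchanged. Hence $W/M$ depends on $N$ and $M$ only through $M/N$, and it increases with that ratio. $\square$

The rule extends to two other objectives.

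**Theorem 5.** *Let assumptions 1 and 2 hold.*

*(a) Suppose funding ends permanently at an independent exponential date with hazard $\eta$, and the authority minimizes expected social cost. Let $U_i(x)$ be the discounted cost of leaving group $i$ untreated from level $x$. Then theorem 3 describes the optimal plan while funding lasts, with $r+\eta$ in place of $r$ and $c_i+\eta U_i$ in place of $c_i$.*

*(b) Suppose instead that $M$ is only a ceiling and that each dollar spent counts as a dollar of social cost. Then it is optimal to follow an index policy for the groups with $W_i>M$ and never to treat the others.*

*Proof.* (a) Expected cost is

$$\int_0^\infty e^{-(r+\eta)t}\sum_i\big[c_i(I_i)+\eta U_i(I_i)\big]dt,$$

where $I_i$ is the path while funding lasts. Let $\phi_t(x)$ be the untreated path from $x$. Its derivative in $x$ is $\exp\int_0^tg_i'(\phi_w(x))\,dw$, which is positive and nonincreasing in $x$. So $\phi_t$ is increasing and concave, with $\phi_t(0)=0$. The same is then true of $U_i(x)=\int_0^\infty e^{-rt}c_i(\phi_t(x))\,dt$. The new cost functions satisfy assumption 1.

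(b) The present value of spending on group $i$ is at least $Md_i$. By theorem 2, its net benefit is at most $\max\{W_i-M,0\}\,d_i$. Repeat the proof of theorem 3 with these weights. $\square$

## 4 Extension to discrete time

In this section social costs are linear, and only infected people can be treated.

### 4.1 Short periods and any budget

Let periods have length $\Delta$, and let each $\alpha_i<1$. The model is

$$I_{i,n+1}=I_{i,n}+\Delta g_i(I_{i,n})-\alpha_iF_{i,n},\qquad 0\le F_{i,n}\le I_{i,n},\qquad\sum_ip_iF_{i,n}\le M\Delta,$$

with cost $\sum_{n\ge0}\Delta e^{-rn\Delta}\sum_is_iI_{i,n}$. Under (1), this is the ALS model with an infinite horizon and no tightness assumption.

Label the groups in index order. The *priority rule* treats as many of the sick in group 1 as the budget allows, passes any money left to group 2, and so on.

**Theorem 6.** *Under assumptions 1 and 2 with linear costs, the minimized cost and the cost of the priority rule both converge to $J^*$ as $\Delta\to0$.*

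*Proof.* For small $\Delta$, the map $I\mapsto I+\Delta g_i(I)$ is increasing, and infection remains in $[0,h_i]$. Take any sequence of feasible plans with $\Delta\to0$. Interpolate infection linearly, and hold the shares $p_iF_{i,n}/(M\Delta)$ constant within periods.

The infection paths are uniformly bounded and uniformly Lipschitz. Along a subsequence, they converge uniformly on bounded intervals and the shares converge weak-star. The limit satisfies the integral form of (2), so it is a policy. Costs converge by dominated convergence. Hence the minimized cost has lower limit at least $J^*$.

Now let the plans be generated by the priority rule. On any compact interval where the limiting $I_k$ is positive, the sick of group $k$ can absorb a whole period's budget once $\Delta$ is small. Groups $1,\dots,k$ then exhaust the budget, and so $u_1+\dots+u_k=1$ there in the limit. Also, $u_i=0$ almost everywhere that $I_i=0$. The limit therefore gives the whole budget to the first group that is still infected, which is the index policy. Every subsequential limit of the rule's cost equals $J^*$. $\square$

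### 4.2 Tight budgets and any period length

When budgets are tight, an index is exact in discrete time and assumption 2 can be weakened. Write

$$I_{i,t+1}=\Gamma_i(I_{i,t})-a_iu_{i,t},$$

with cost $\sum_{t\ge0}\delta^t\sum_is_iI_{i,t}$ and $0<\delta<1$. Here $M$ is the budget per period. Each $\Gamma_i:[0,N_i]\to[0,N_i]$ is continuous, strictly increasing, and strictly concave, with $\Gamma_i(0)=0$. Let $\Lambda_i=\Gamma_i-a_i$, and let superscripts denote iterates. The tightness condition of ALS is the following.

**Assumption 3.** *$\Lambda_i^t(I_{i,0})\ge M/p_i$ for all $i$ and all $t\ge0$.*

These iterates are monotone and bounded, so $\Lambda_i$ has a fixed point. Let $\ell_i$ be the largest, and let $h_i>\ell_i$ be the positive fixed point of $\Gamma_i$. The interval $[\ell_i,h_i]$ is invariant under every policy, and on it $\Lambda_i(x)\le x\le\Gamma_i(x)$.

On this interval define the costs of never treating and of always treating, and the index:

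$$C_i^0(x)=\sum_t\delta^ts_i\Gamma_i^t(x),\qquad C_i^1(x)=\sum_t\delta^ts_i\Lambda_i^t(x),\qquad W_i(x)=(1-\delta)\big[C_i^0(x)-C_i^1(x)\big].$$

**Theorem 7.** *Let assumption 3 hold.*

*(a) If $I_{i,0}\in[\ell_i,h_i]$ for every $i$, it is optimal to spend the whole budget forever on a group with the largest $W_i(I_{i,0})$.*

*(b) From any starting levels, every optimal policy treats one group per period and changes groups only finitely many times.*

*Proof.* (a) Drop the group subscript. Both $C^0$ and $C^1$ are concave. The gap $e_t=\Gamma^t-\Lambda^t$ satisfies $e_1=a$ and

$$e_{t+1}(x)=\Gamma(\Gamma^t(x))-\Gamma\big(\Gamma^t(x)-e_t(x)\big)+a .$$

By induction and concavity, every $e_t$ is nonincreasing, and $e_2$ is strictly decreasing. So $W$ is strictly decreasing.

Put $w=W(I_0)$ and $E(x)=(W(x)-w)/(1-\delta)$, with positive and negative parts $E^+$ and $E^-$. The function

$$V=\min\Big\{C^0,\;C^1+\frac w{1-\delta}\Big\}=C^0-E^+=C^1+\frac w{1-\delta}-E^-$$

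is concave. Define

$$S(x,u)=sx+wu+\delta V(\Gamma(x)-au)-V(x).$$

Since $E$ is decreasing and $\Lambda(x)\le x\le\Gamma(x)$,

$$\begin{aligned}
S(x,0)&=E^+(x)-\delta E^+(\Gamma(x))\ge(1-\delta)E^+(x),\\
S(x,1)&=E^-(x)-\delta E^-(\Lambda(x))\ge(1-\delta)E^-(x).
\end{aligned}\tag{12}$$

Concavity in $u$ then gives $S\ge0$ for all $u\in[0,1]$. Summing over time and using $V(I_0)=C^0(I_0)$,

$$C^0(I_0)-\sum_t\delta^tsI_t=w\sum_t\delta^tu_t-\sum_t\delta^tS(I_t,u_t).$$

The total benefit across groups is thus at most $\max_iW_i(I_{i,0})/(1-\delta)$. The stated policy attains this bound.

(b) Fix all allocations except that of period $t$. Each group's cost is strictly decreasing and strictly concave in its own share in that period. An optimal policy therefore gives the whole budget to one group, as in ALS.

Consider first an optimal policy under the hypothesis of (a). It must make every $S(I_t,u_t)$ zero. By (12), a group has $I_t\le I_0$ whenever it is treated and $I_t\ge I_0$ whenever it is not. If its treatment stops after period $t$, then $I_t\le I_0\le\Lambda(I_t)\le I_t$, which forces $I_0=\ell$. If its treatment starts after an untreated period, the symmetric argument forces $I_0=h$. Hence no group's treatment both stops and later restarts.

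Now suppose that an optimal policy from arbitrary starting levels changes groups infinitely often. Take any group treated infinitely often. It is also untreated infinitely often. We claim that it eventually enters $[\ell,h]$.

Its infection is at most $\Gamma^t(N)$, which tends to $h$. Since $\Lambda(h)<h$, any sufficiently late treatment takes it below $h$, and it never again exceeds $h$.

Its infection is at least $\Lambda^t(I_0)$, which tends to a fixed point $x^*$ of $\Lambda$. Since $\Gamma(x^*)>x^*$, any sufficiently late untreated period takes it above $x^*$. If $x^*=\ell$, it never again falls below $\ell$. Otherwise $x^*$ is the smaller of the two fixed points of the strictly concave map $\Lambda$. From any level above $x^*$ the iterates of $\Lambda$ converge to $\ell$, and the same argument applies again. This proves the claim.

After some date, then, all groups that are still to be treated lie in their intervals. The continuation is optimal for the problem consisting of these groups alone. Yet treatment of each of them stops and restarts, which is a contradiction. $\square$

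## 5 Extension to a wealth constraint

Return to continuous time. Suppose the authority has wealth $Z$, can borrow and save at rate $r$, and can spend in lump sums. It chooses nondecreasing paths $Q_i$ of cumulative cures, with

$$I_i(t)=h_i+\int_0^tg_i(I_i)\,dw-Q_i(t)\in[0,h_i].$$

The present values $Z_i=(p_i/\alpha_i)\int e^{-rt}dQ_i$ must sum to at most $Z$. Let $P_i=p_ih_i/\alpha_i$ be the cost of curing all of group $i$ at once.

ALS show that wealth too small to cover any group should be spent on one group in one period. Our setting identifies the groups and the dates for any amount of wealth.

**Theorem 8.** *Under assumptions 1 and 2, the following policy is optimal. Eliminate infections at date zero in decreasing order of $c_i(h_i)/P_i$ for as long as wealth suffices. If a group and some wealth remain, save that wealth until it grows to the next group's $P_i$, and then eliminate that infection at once.*

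*Proof.* Integration by parts and $g_i\ge0$ give

$$r\int_0^\infty e^{-rt}(h_i-I_i)\,dt\le\frac{\alpha_iZ_i}{p_i}.$$

Concavity gives $c_i(I)\ge Ic_i(h_i)/h_i$. Therefore

$$b_i\le\frac{c_i(h_i)}r\min\Big\{1,\frac{Z_i}{P_i}\Big\}.$$

For $0<Z_i\le P_i$, this bound is attained by eliminating the infection at the date $t$ with $P_ie^{-rt}=Z_i$. The sum of the bounds is maximized by funding groups fully in decreasing order of $c_i(h_i)/P_i$ until wealth runs out. $\square$

## 6 Conclusion

For independent endemic infections and a constant budget, one ratio per group settles whether to focus, which group to choose, and when to move on. The authority should run complete campaigns in decreasing order of their benefit-cost ratios. It should leave a group only upon elimination.

The result has definite limits. We have not allowed infection to pass between groups, unit costs to rise as cases become rare, or budgets to vary over time except through the withdrawal risk of theorem 5. In discrete time with budgets that are not tight, we have proved only asymptotic optimality. Whether an exact rule survives any of these changes remains open. For arbitrary starting levels, the appendix shows that an efficient exact solution should not be expected.

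## References

Anderson, Soren, Ramanan Laxminarayan, and Stephen W. Salant, "Diversify or Focus? Spending to Combat Infectious Diseases When Budgets Are Tight," Resources for the Future Discussion Paper 10-15, 2010. Revised version in *Journal of Health Economics*, 2012, *31*, 658–675.

Barrett, Scott and Michael Hoel, "Optimal Disease Eradication," *Environment and Development Economics*, 2007, *12* (5), 627–652.

Bertsimas, Dimitris and José Niño-Mora, "Conservation Laws, Extended Polymatroids and Multiarmed Bandit Problems; A Polyhedral Approach to Indexable Systems," *Mathematics of Operations Research*, 1996, *21* (2), 257–306.

Duintjer Tebbens, Radboud J. and Kimberly M. Thompson, "Priority Shifting and the Dynamics of Managing Eradicable Infectious Diseases," *Management Science*, 2009, *55* (4), 650–663.

Fitzpatrick, Tiffany and Chris T. Bauch, "The Potential Impact of Immunization Campaign Budget Re-allocation on Global Eradication of Paediatric Infectious Diseases," *BMC Public Health*, 2011, *11*, 739.

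Fryer, Roland and Philipp Harms, "Two-Armed Restless Bandits with Imperfect Information: Stochastic Control and Indexability," *Mathematics of Operations Research*, 2018, *43* (2), 399–427.

Gehlot, Hemant, Shreyas Sundaram, and Satish V. Ukkusuri, "Optimal Policies for Recovery of Multiple Systems After Disruptions," arXiv:1904.11615, 2019.

Gittins, John C., "Bandit Processes and Dynamic Allocation Indices," *Journal of the Royal Statistical Society, Series B*, 1979, *41* (2), 148–177.

Goldman, Steven Marc and James Lightwood, "Cost Optimization in the SIS Model of Infectious Disease With Treatment," *Topics in Economic Analysis and Policy*, 2002, *2* (1), Article 4.

Karp, Richard M., "Reducibility Among Combinatorial Problems," in *Complexity of Computer Computations*, Plenum, 1972, pp. 85–103.

Papadimitriou, Christos H. and John N. Tsitsiklis, "The Complexity of Optimal Queuing Network Control," *Mathematics of Operations Research*, 1999, *24* (2), 293–305.

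Rothkopf, Michael H., "Scheduling Independent Tasks on Parallel Processors," *Management Science*, 1966, *12* (5), 437–447.

Rowthorn, Robert E., Ramanan Laxminarayan, and Christopher A. Gilligan, "Optimal Control of Epidemics in Metapopulations," *Journal of the Royal Society Interface*, 2009, *6* (41), 1135–1144.

Smith, Wayne E., "Various Optimizers for Single-Stage Production," *Naval Research Logistics Quarterly*, 1956, *3*, 59–66.

Wang, Wendi and Shigui Ruan, "Bifurcations in an Epidemic Model with Constant Removal Rate of the Infectives," *Journal of Mathematical Analysis and Applications*, 2004, *291* (2), 775–793.

Weber, Richard, "On the Gittins Index for Multiarmed Bandits," *Annals of Applied Probability*, 1992, *2* (4), 1024–1033.

Whittle, Peter, "Restless Bandits: Activity Allocation in a Changing World," *Journal of Applied Probability*, 1988, *25A*, 287–298.

## Appendix: A consequence of relaxing assumption 2

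An endemic infection gets no worse while it waits. A new outbreak does, and it may grow beyond the reach of the budget. Choosing which outbreaks to stop is then a packing problem.

**Theorem 9.** *In the continuous-time model (1) with arbitrary starting levels and rational data, it is NP-hard to decide whether some policy has cost at most a given number. This holds even when the groups differ only in their starting levels and their costs per case.*

*Proof.* We reduce from Subset Sum, which is NP-complete (Karp 1972). An instance consists of positive integers $n_1,\dots,n_R$ with sum $n$ and an integer target $k$ with $1\le k<n$. The question is whether some subset sums to $k$.

Put $H=100n^2$ and $r=H^{-2}$. Give every group $\theta=2$, $\mu=1$, $N=2H$, and $a=1$, so that $g(I)=I(1-I/H)$. Set

$$I_i(0)=\frac{n_i}{k+1/2},\qquad s_i=\frac{n_i}H .$$

These data have polynomial length. We show that some policy has $rJ\le n-k+1/2$ exactly when some subset sums to $k$.

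Suppose a subset $\mathcal S$ sums to $k$. Spend the whole budget on its members for as long as any is infected. Their total infection $X$ starts below 1 and satisfies $\dot X\le X-1$ while it is positive, so it stays below 1. Their flow of cost is at most $n/H$, and that of the other groups is at most $n-k$. Hence $rJ\le n-k+0.01$.

Suppose no subset sums to $k$, and take any policy. Let $\mathcal S$ be the set of groups whose infection stays below 4 throughout $[0,H]$, and let $X$ be their total infection. On that interval,

$$\dot X\ge(1-4/H)X-1 .$$

If $\sum_{\mathcal S}n_i\ge k+1$, then $X(0)\ge1+1/(2n)$. Whenever $X\ge1+1/(2n)$, the right-hand side is at least $1/(2n)-8/H\ge1/(4n)$. It would follow that $X(H)\ge25n>4R$, contrary to the definition of $\mathcal S$. Since the sum cannot equal $k$, we have $\sum_{\mathcal S}n_i\le k-1$.

Each remaining group reaches level 4 by date $H$. On $[4,H-4]$ we have $g\ge2$, so its infection grows at rate at least 1 whatever the authority does. From date $2H$ onward it is at least $H-4$. Therefore

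$$rJ\ge e^{-2rH}\Big(1-\frac4H\Big)(n-k+1)\ge\Big(1-\frac6H\Big)(n-k+1)>n-k+\frac12 . \qquad\square$$
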